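# Exponential Lower Bounds and CLS-Completeness for Hyperparameter Estimation in Sparse Bayesian Learning Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse Bayesian learning (SBL) estimates one prior variance per weight by minimizing a non-convex objective. In the alternating minimization and linearization (AML) framework of Yu, Shen and Song, an algorithm for this problem is specified by a change of variable. This paper shows that no change of variable gives a polynomial algorithm. We exhibit a deconvolution problem with $n$ weights, condition number at most 3, and a unique, nondegenerate Karush–Kuhn–Tucker (KKT) point. On it every AML algorithm, including the MacKay and convex bounding algorithms, needs at least $1.01^{n/2-1}$ iterations to meet the KKT conditions within two percent. Expectation-maximization (EM) also needs exponentially many iterations, and the proximal variant of AML with its diminishing step sizes needs doubly exponentially many. A second construction gives exponential bounds for the three classical algorithms with high probability under the Gaussian noise of the model. Finally, we prove that computing an $\varepsilon$-KKT point of the SBL objective is CLS-complete, even for square dictionaries with condition number at most 10.

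## 1. Introduction

Sparse Bayesian learning [11, 13] is a standard approach to sparse regression and linear inverse problems. Each unknown weight has a Gaussian prior with its own variance, and these hyperparameters are fitted by maximizing the marginal likelihood. The problem is not convex, so algorithms aim at a KKT point.

The classical algorithms are EM, the MacKay (MK) iteration [11, 13], and convex bounding (CB) [15]. They have been studied as majorization-minimization methods in [9] and, recently, in [2]. Yu, Shen and Song [16] derived all three by linearizing the log determinant, or a part of it, after a change of variable. A new change of variable, combined with a proximal term, led them to the alternating minimization and quadratic approximation (AMQ) method. They computed convergence rates for the identity dictionary. They left open which linearization is preferable in general, and how fast AMQ converges.

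In this paper we answer these questions in the worst case, and we identify the complexity of the underlying problem.

- **Every change of variable is exponentially slow** (Theorem 4.3). One explicit instance defeats all AML algorithms, EM and AMQ at once. Its objective has a single KKT point, at which EM, MK and CB have local linear rate at most $6/7$ in every dimension. A coordinate method reaches the same accuracy in $O(n)$ steps.
- **Random noise does not remove the difficulty** (Theorem 5.2). For EM, MK and CB, an exponential bound holds with probability tending to one for data drawn from the model.
- **High accuracy is CLS-complete** (Theorem 6.2). No algorithm of any kind finds an $\varepsilon$-KKT point in time polynomial in the input size and $\log(1/\varepsilon)$, unless every problem in $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ can be solved in polynomial time.

To our knowledge, no superpolynomial iteration bound at fixed accuracy, and no completeness result for KKT points, was previously known for SBL.

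Several earlier works are close to ours. Ollila et al. [12] observe that EM has spurious fixed points on the boundary, and prove an $O(k^{-1/2})$ stationarity rate for projected methods that avoid them. Chen, Li and So [4] show that Bregman methods can stall near such points. The idea of compounding delays along a chain is also known. It gives exponential bounds for escaping saddle points [5], for softmax policy gradient [10], and for follow-the-regularized-leader in potential games [1]. What we add is that every AML algorithm has the cumulative structure this idea requires, and that such a chain occurs inside the rigid SBL objective, even when its landscape is benign. Our completeness proof reduces from the theorem of Fearnley et al. [8] on quadratic programs.

Section 2 introduces the model, and Section 3 treats the AML framework for a general change of variable. Sections 4 and 5 prove the two lower bounds. Section 6 proves CLS-completeness, and Section 7 concludes.

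## 2. Sparse Bayesian Learning Models

Let $y=Fx+\zeta$, where the dictionary $F\in\mathbb R^{m\times n}$ has nonzero columns $f_i$ and $\zeta\sim\mathcal N(0,bI)$ with known $b>0$. The prior is $x\sim\mathcal N(0,\Gamma)$ with $\Gamma=\operatorname{diag}(\gamma)$. The hyperparameters are estimated by minimizing
$$
L(\gamma)=y^{\mathsf T}S^{-1}y+\log\det S,\qquad S=bI+F\Gamma F^{\mathsf T},\qquad \gamma\in\mathbb R^n_+ .
$$
We use the following functions of $\gamma$:
$$
Z=F^{\mathsf T}S^{-1}F,\quad z_i=Z_{ii},\quad u=F^{\mathsf T}S^{-1}y,\quad \mu=\Gamma u,\quad \rho_i=u_i^2/z_i .
$$
Here $\mu$ is the posterior mean, and $0\le\gamma_iz_i<1$. Since $\partial_lZ_{ij}=-Z_{il}Z_{lj}$ and $\partial_lu_i=-Z_{il}u_l$, differentiation gives
$$
\partial_iL=z_i-u_i^2=z_i(1-\rho_i),\qquad \partial_i\partial_jL=2u_iu_jZ_{ij}-Z_{ij}^2. \tag{2.1}
$$
Put $G=F^{\mathsf T}F/b$ and $c=F^{\mathsf T}y/b$. When $G$ is invertible, the Woodbury identity gives
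$$
u=c-G\mu,\qquad Z=(G^{-1}+\Gamma)^{-1},\qquad u=ZG^{-1}c. \tag{2.2}
$$

We call $\gamma\in\mathbb R_+^n$ an **$\varepsilon$-KKT point** if
$$
\rho_i\le1+\varepsilon\quad\text{and}\quad\gamma_i\,\partial_iL\le\varepsilon\qquad\text{for all }i. \tag{2.3}
$$
For $\varepsilon=0$ these are the KKT conditions. The definition does not depend on the units of the data or of the columns.

At fixed accuracy such points are easy to find. The next result is a direct consequence of the coordinate formula used by Tipping and Faul [14], and we record it as a benchmark.

**Proposition 2.1.** *Let $0<\varepsilon<1$. If (2.3) fails at $i$, then changing $\gamma_i$ by $\varepsilon/z_i$ or by $-\varepsilon/z_i$ is feasible and lowers $L$ by at least $\varepsilon^2/4$. Hence at most $4\varepsilon^{-2}(L(\gamma^{(0)})-m\log b)$ such steps lead from $\gamma^{(0)}$ to an $\varepsilon$-KKT point.*

*Proof.* Adding $t/z_i$ to $\gamma_i$ changes $L$ by $\log(1+t)-t\rho_i/(1+t)$. If $\rho_i>1+\varepsilon$, take $t=\varepsilon$. If $\gamma_iz_i(1-\rho_i)>\varepsilon$, then $\gamma_iz_i>\varepsilon$ and $\rho_i<1-\varepsilon$, and we take $t=-\varepsilon$. In both cases the change is at most $\log(1+t)-t\le-\varepsilon^2/4$. Finally, $L\ge m\log b$. ∎

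## 3. The AML Framework with a General Change of Variable

### 3.1. A normal form for AML algorithms

The framework of [16] starts from the identity
$$
y^{\mathsf T}S^{-1}y=\min_x\Big\{\|Fx-y\|^2/b+\sum_ix_i^2/\gamma_i\Big\},
$$
whose minimizer is $\mu$. One fixes $x=\mu$, linearizes $\log\det S$ in new variables $\varphi(\gamma_i)$, and minimizes over $\gamma$.

We allow any $\varphi\in C^1(0,\infty)$ with nonvanishing derivative. After a change of sign, $\varphi'>0$. The updated value $\gamma_i^+$ minimizes $\mu_i^2/t+z_i\varphi(t)/\varphi'(\gamma_i)$ over $t>0$. Equivalently,
$$
\gamma_i^+\in\arg\min_{t>0}\Big\{\frac{\rho_i\,\omega(\gamma_i)}{t}+\varphi(t)\Big\},\qquad \omega(t)=t^2\varphi'(t). \tag{3.1}
$$

We make one assumption: a component with $\partial_iL=0$ does not move. That is, every $s>0$ is the unique minimizer of $\omega(s)/t+\varphi(t)$. We then call (3.1) an **AML algorithm**. No majorization or descent property is assumed, and our statements apply for as long as the minimizers exist.

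**Lemma 3.1.** *For every AML algorithm, $\omega$ is strictly increasing and $\omega(\gamma_i^+)=\rho_i\,\omega(\gamma_i)$.*

*Proof.* For $s<t$, the assumption gives
$$
\frac{\omega(s)}s+\varphi(s)<\frac{\omega(s)}t+\varphi(t),\qquad \frac{\omega(t)}t+\varphi(t)<\frac{\omega(t)}s+\varphi(s).
$$
Adding these yields $\omega(s)<\omega(t)$. The identity is the first-order condition for (3.1). ∎

The choice $\varphi'(t)=t^{1/p-2}$ with $p>0$ gives the **power rule** $\gamma_i^+=\gamma_i\rho_i^{\,p}$. This is CB for $p=1/2$, MK for $p=1$, and the new AML algorithm of [16] for $p=2$.

### 3.2. The EM and AMQ algorithms

EM linearizes only part of the log determinant, so we treat it separately. Its update is
$$
\gamma_i^+=\gamma_i(1-\gamma_i\partial_iL).
$$
The AMQ update of [16], with parameter $\tau>0$ and step sizes $0<\eta_k\le1$, is
$$
\gamma_i^+=\gamma_i(1+\eta_k\xi_i)^{-2},\qquad \xi_i=\frac{\partial_iL}{u_i^2+\tau\gamma_i^{-2}} .
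$$

A **scheme** will mean an AML algorithm, EM or AMQ, started at a positive vector. For the first two we put $\eta_k=1$. The elapsed time after $k$ iterations is
$$
\mathcal T(k)=\sum_{l<k}\eta_l/\eta_0 .
$$
Thus $\mathcal T(k)=k$ except for AMQ. The step size rule used in [16] is $\eta_{k+1}=\eta_k(1-\kappa\eta_k)$ with $0<\kappa<1$. It satisfies $1/\eta_{k+1}\ge1/\eta_k+\kappa$, and therefore
$$
\mathcal T(k)\le1+(\kappa\eta_0)^{-1}\log(1+\kappa\eta_0k). \tag{3.2}
$$

To each scheme we attach a strictly increasing function:
$$
\Lambda(t)=\log\omega(t)\ \text{ for AML},\qquad \Lambda(t)=-1/t\ \text{ for EM},\qquad \Lambda(t)=\log t-\tau/t^2\ \text{ for AMQ}.
$$
Write $\Delta_i^{(k)}=\Lambda(\gamma_i^{(k+1)})-\Lambda(\gamma_i^{(k)})$. Measured by $\Lambda$, a hyperparameter cannot grow much faster than it decays.

**Lemma 3.2.** *Evaluate all quantities at $\gamma^{(k)}$.*

*(i) For an AML algorithm, $\Delta_i^{(k)}=\log\rho_i\le-\partial_iL/z_i$. For EM, $\Delta_i^{(k)}\le-\partial_iL$.*

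*(ii) Suppose $U^{-1}\le z_i\le U$ and $u_i^2\le U$. Then every scheme satisfies $\Delta_i^{(k)}\le8U\eta_k$. If also $\partial_iL\ge\alpha>0$, then $\Delta_i^{(k)}\le-\alpha\eta_k/U$.*

*Proof.* (i) For AML, use Lemma 3.1 and $\log\rho_i\le\rho_i-1$. For EM, $\Delta_i^{(k)}=-\partial_iL/(1-\gamma_i\partial_iL)\le-\partial_iL$.

(ii) For AML and EM this follows from (i), since $U\ge1$ and $\rho_i\le U^2$. For AMQ, put $\sigma=\tau\gamma_i^{-2}$. Then
$$
\Delta_i^{(k)}=-2\log(1+\eta_k\xi_i)-\sigma\big((1+\eta_k\xi_i)^4-1\big).
$$
We have $1+\xi_i=(z_i+\sigma)/(u_i^2+\sigma)\ge U^{-2}$ and $\sigma\xi_i\ge-U$. Concavity of the logarithm and Bernoulli's inequality give
$$
\Delta_i^{(k)}\le-2\eta_k\log(1+\xi_i)-4\eta_k\sigma\xi_i\le8U\eta_k .
$$
If $\partial_iL\ge\alpha$, then $\xi_i\ge\xi_0:=\alpha/(U(1+\sigma))$, and $\xi_0\le1$ because $\alpha\le z_i$. The expression for $\Delta_i^{(k)}$ decreases in $\xi_i$, and $2\log(1+s)\ge s$ on $[0,1]$. Hence $\Delta_i^{(k)}\le-\eta_k\xi_0(1+\sigma)=-\alpha\eta_k/U$. ∎

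### 3.3. Compounding of delays

A component that has decayed for a long time needs a proportionally long time to recover. If it keeps its neighbor decaying in the meantime, the delays multiply.

**Proposition 3.3.** *Let $I_1\supseteq\dots\supseteq I_r$ be index sets, and suppose $\gamma_i^{(0)}\le\bar\gamma$ for $i\in I_1$. Let $K_q$ be the first $k$ with $\gamma_i^{(k)}>\bar\gamma$ for some $i\in I_q$, or $\infty$ if there is none. Suppose there are $a,A>0$ such that, for all $q<r$ and $i\in I_{q+1}$,*
$$
\Delta_i^{(k)}\le-a\eta_k\ \text{ for }k<K_q,\qquad \Delta_i^{(k)}\le A\eta_k\ \text{ for }k<K_{q+1}.
$$
*Then $\mathcal T(K_q)\ge(1+a/A)^{q-1}$ whenever $K_q$ is finite.*

*Proof.* We have $1\le K_1\le K_2\le\cdots$, which settles $q=1$. Suppose $i\in I_{q+1}$ exceeds $\bar\gamma$ at iteration $K_{q+1}$. Since $\Lambda$ is strictly increasing,
$$
0<\eta_0^{-1}\sum_{k<K_{q+1}}\Delta_i^{(k)}\le-a\,\mathcal T(K_q)+A\big(\mathcal T(K_{q+1})-\mathcal T(K_q)\big).
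$$
Thus $\mathcal T(K_{q+1})\ge(1+a/A)\mathcal T(K_q)$. ∎

## 4. Hyperparameter Estimation for a Deconvolution Problem

In this section a constant signal is observed through the filter $(2,-1)$. For $n\ge3$, let
$$
f_j=2e_j-e_{j+1}\in\mathbb R^{n+1},\qquad b=5,\qquad x^\circ=\tfrac{19}{4}\mathbf 1,\qquad \|y-Fx^\circ\|_\infty\le\tfrac1{60}. \tag{4.1}
$$
The matrix $G$ is tridiagonal, with diagonal entries $1$ and adjacent entries $-2/5$. Its spectrum lies in $[1/5,9/5]$, so $F$ has condition number at most 3. Moreover,
$$
c_j\in[0.94,0.96]\ \text{ for }1<j<n,\qquad c_1,c_n\in[2.84,2.86].
$$
Set $\mu_0=\mu_{n+1}=0$ and $h_j=c_j+\frac25(\mu_{j-1}+\mu_{j+1})$.

We begin with estimates valid on the whole orthant. Because of them, we never need to control the motion of the large hyperparameters.

**Lemma 4.1.** *For every $\gamma\in\mathbb R^n_+$ the following hold.*

*(i) $u_j=h_j-\mu_j=h_j/(1+\gamma_j)$ and $0.94\le h_j\le5$. In particular, $0\le\mu_j\le5\gamma_j$.*

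*(ii) $(5+\gamma_j)^{-1}\le z_j\le(1+\gamma_j)^{-1}$ and $\rho_j\le125$.*

*(iii) If $1<j<n$ and $\gamma_{j-1},\gamma_j,\gamma_{j+1}\le1/400$, then $\partial_jL\ge1/20$.*

*Proof.* (i) The identities follow from $u=c-G\mu$ and $\mu=\Gamma u$. They show that $\mu$ is the fixed point of
$$
\mu_j\mapsto\frac{\gamma_j}{1+\gamma_j}\Big(c_j+\frac25(\mu_{j-1}+\mu_{j+1})\Big).
$$
This map is a contraction in the maximum norm. It preserves $[0,5]^n$, because $0.96+4\le5$ and $2.86+2\le5$. Hence $\mu\in[0,5]^n$, and the bounds on $h_j$ follow.

(ii) Since $G^{-1}\preceq5I$, we have $Z\succeq(5I+\Gamma)^{-1}$. Setting all hyperparameters other than $\gamma_j$ to zero can only increase $z_j$, and gives the value $(1+\gamma_j)^{-1}$. Finally, $\rho_j\le25(5+\gamma_j)/(1+\gamma_j)^2\le125$.

(iii) Applying $(I+B)^{-1}\succeq I-B$ to $B=G^{1/2}\Gamma G^{1/2}$ gives $Z\succeq G-G\Gamma G$. So $z_j\ge1-1.32/400>0.996$. By (i), $0<u_j\le0.96+\frac45\cdot\frac5{400}=0.97$. Hence $z_j-u_j^2>0.055$. ∎

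The next result shows that the optimization problem itself is well behaved.

**Proposition 4.2.** *The following hold for (4.1).*

*(i) Every $0.02$-KKT point satisfies $\mu_j>3$ for all $j$.*

*(ii) At every KKT point the Hessian of $L$ is positive definite, and the Jacobians of the EM, MK and CB updates have spectral radius at most $6/7$.*

*(iii) There is exactly one KKT point, and it is the global minimizer.*

*Proof.* (i) By (2.3) and Lemma 4.1, $h_j(h_j-\mu_j)=(1+\gamma_j)u_j^2\le1.02$. Therefore
$$
h_j\le\psi(\mu_j),\qquad \psi(t)=t/2+\sqrt{1.02+t^2/4}.
$$
The function $\psi$ is increasing and convex. Checking endpoints gives
$$
\psi(t)\le1.01+0.6t\ \text{ on }[0,0.8],\qquad \psi(t)<0.94+0.8t\ \text{ on }[0.8,3]. \tag{4.2}
$$
If $\mu_j\le0.8$, then $h_j\le1.49$, so $1<j<n$. For such $j$ the first bound in (4.2) gives
$$
\mu_{j+1}\le0.175+1.5\mu_j-\mu_{j-1}. \tag{4.3}
$$

Suppose $j$ is the first index with $t:=\mu_j<0.8$. Then $\mu_{j-1}\ge0.8$, and two applications of (4.3) give
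$$
\mu_{j+1}\le1.5t-0.625<0.8,\qquad \mu_{j+2}\le0.175+1.5\mu_{j+1}-t\le1.25t-0.7625<0.8 .
$$
A third application gives
$$
\mu_{j+3}\le0.175+1.5\mu_{j+2}-\mu_{j+1}\le0.4375+1.25\mu_{j+1}-1.5t\le0.375t-0.34375<0 .
$$
This contradicts $\mu\ge0$. Hence all entries of $\mu$ are at least $0.8$.

Now let $t=\mu_j$ be the smallest entry, and suppose $t\le3$. If $1<j<n$, then $h_j\ge0.94+0.8t$. If $j\in\{1,n\}$, then $h_j\ge2.84+0.4t\ge0.94+0.8t$. Either case contradicts the second bound in (4.2).

(ii) At a KKT point, (i) gives $\gamma_j>0$. Hence $u_j=\sqrt{z_j}$ and $\gamma_j=\mu_j^2/(\gamma_jz_j)>9$. The matrix
$$
P=\Gamma^{1/2}Z\Gamma^{1/2}=(I+\Gamma^{-1/2}G^{-1}\Gamma^{-1/2})^{-1}
$$
therefore has spectrum in $[9/14,1]$. Let $D$ be its diagonal part, and let $C=D^{-1/2}PD^{-1/2}$. With $\odot$ denoting the entrywise product, (2.1) gives
$$
W:=D^{-1/2}\Gamma\,\nabla^2L\,\Gamma D^{-1/2}=2P-C\odot P .
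$$
Since $C\succeq0$ has unit diagonal, the Schur product theorem gives $\frac9{14}I\preceq C\odot P\preceq I$. So $W$ has spectrum in $[2/7,19/14]$.

The Jacobians of MK, CB and EM are similar to $I-W$, $I-W/2$ and $I-D^{1/2}WD^{1/2}$. Their spectral radii are at most $5/7$, $6/7$ and $40/49$, respectively.

(iii) The function $L$ is coercive, and its Hessian is bounded on the orthant by (2.1) and (2.2). Consider projected gradient descent with a small constant step. Every orbit is bounded and has a KKT accumulation point. By (i) and (ii), each KKT point is an attracting fixed point, so every orbit converges to one. The basins of attraction are relatively open, disjoint, and cover the connected set $\mathbb R^n_+$. There is thus exactly one basin. ∎

We can now state the main result.

**Theorem 4.3.** *Apply any scheme to (4.1) from any $\gamma^{(0)}\in(0,1/400]^n$. Put $\vartheta=1.01$ for an AML algorithm, $\vartheta=1.002$ for EM, and $\vartheta=1+10^{-5}$ for AMQ.*

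*(i) If $\mathcal T(k)<\vartheta^{\min\{j-1,\,n-j\}}$, then $\gamma_j^{(k)}\le1/400$ and $\mu_j(\gamma^{(k)})\le1/80$.*

*(ii) If $\gamma^{(k)}$ is a $0.02$-KKT point, then $\mathcal T(k)\ge\vartheta^{\,n/2-1}$.*

*In particular, every AML algorithm needs at least $1.01^{n/2-1}$ iterations. AMQ with the step size rule of [16] needs $\exp(\exp(\Omega(n)))$ iterations, for every $\tau>0$.*

*Proof.* We apply Proposition 3.3 with $\bar\gamma=1/400$ and $I_q=\{q,\dots,n+1-q\}$. Let $j\in I_{q+1}$. For $k<K_q$, the components $j-1,j,j+1$ are at most $\bar\gamma$, so $\partial_jL\ge1/20$. For $k<K_{q+1}$, Lemma 4.1 gives $1/6\le z_j\le1$, $u_j^2\le25$ and $\log\rho_j<5$.

By Lemma 3.2 we may therefore take
$$
(a,A)=(1/20,\,5)\text{ for AML},\qquad (1/20,\,25)\text{ for EM},\qquad (1/500,\,200)\text{ for AMQ}.
$$
Since $j\in I_q$ for $q=\min\{j,n+1-j\}$ and $\mu_j\le5\gamma_j$, this proves (i). For (ii), take $j=\lceil n/2\rceil$ and compare with Proposition 4.2(i). The last claim follows from (3.2). ∎

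Thus after $k\ge2$ iterations all but $O(\log k)$ reconstructed weights are at most $1/80$, although every weight of the SBL solution exceeds 3. For $n=16384$, the size of the largest experiments in [16], the AML bound exceeds $10^{35}$. In contrast, Proposition 2.1 reaches a $0.02$-KKT point in $O(n)$ steps.

The condition on $\gamma^{(0)}$ concerns only its scale relative to the data. Multiplying $y$ by $s$, and $b$ and $\gamma$ by $s^2$, preserves (2.3) and the class of schemes. With $s=20$, the theorem applies to $x^\circ=95\cdot\mathbf 1$, $b=2000$ and the usual starting point $\gamma^{(0)}=\mathbf 1$.

## 5. A Lower Bound under Gaussian Noise

The perturbation allowed in (4.1) is smaller than the noise of the model, and the initial variances are small relative to the data. We now show that neither feature is essential for the classical algorithms.

Fix $\bar p\in[1,2)$. We consider EM and every AML algorithm for which $\omega(t)t^{-1/\bar p}$ is nondecreasing. This includes all power rules with $p\le\bar p$. When $\rho_i>0$, each of these updates has the form
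$$
\gamma_i^+=\gamma_i\rho_i^{\,p},\qquad p=p_i^{(k)}\in[0,\bar p]. \tag{5.1}
$$
For AML this follows from Lemma 3.1. For EM, the factor $1+\gamma_iz_i(\rho_i-1)$ lies between $1$ and $\rho_i$.

Let $\delta$ be the reciprocal of a large integer, and put $\nu=\delta^3$. In this section $n$ is the length of a chain, and $m=2n+1$. Denote the standard basis of $\mathbb R^m$ by $e_1,\dots,e_n,g_0,\dots,g_n$. The dictionary consists of $1/\nu$ copies of each basis vector and the $n$ columns
$$
d_j=e_j+\delta w_j+\delta^2\theta_jg_j,\qquad w_j=(-1)^j(g_j-g_{j-1}), \tag{5.2}
$$
where $\theta_1=3/2$ and $\theta_j=1/2$ for $j\ge2$. Note that $w_j^{\mathsf T}\mathbf 1=0$, $\|w_j\|^2=2$ and $w_j^{\mathsf T}w_{j+1}=1$. We work under the conditions
$$
0<b\le\nu,\qquad \|y-\mathbf 1\|_\infty\le\nu. \tag{5.3}
$$

Let $s_j$ be the hyperparameter of $d_j$, with $s_0=s_{n+1}=0$. For a basis vector $v$, let $t_v$ be the sum of the hyperparameters of its copies. Put $\bar t_{e_j}=t_{e_j}+s_j$ and $\bar t_{g_j}=t_{g_j}$.

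Errors are measured in the maximum norm for column vectors, the $\ell^1$ norm for row vectors, and the maximum row sum for matrices. Implied constants do not depend on $n$, $\delta$ or $b$. Each row of the dictionary meets at most two of the $d_j$. Hence, when all $\bar t_v\le2$,
$$
S=\operatorname{diag}(\bar t)+\delta\sum_js_j\big(e_jw_j^{\mathsf T}+w_je_j^{\mathsf T}\big)+O(\delta^2). \tag{5.4}
$$

**Lemma 5.1.** *For every $C>0$, the following holds under (5.3) once $\delta$ is sufficiently small. If $\gamma$ is a $\nu^2$-KKT point and $|\bar t_v-1|\le C\delta$ for all $v$, then $s_j\ge3/4$ for $1\le j\le n$.*

*Proof.* Put $r=S^{-1}y$ and $\ell(f)=f^{\mathsf T}S^{-1}f-(f^{\mathsf T}r)^2$. This is the partial derivative of $L$ belonging to the column $f$. Writing $S=I+E$, we have $E=O(\delta)$, so
$$
S^{-1}=I-E+O(\delta^2),\qquad r=\mathbf 1-E\mathbf 1+O(\delta^2).
$$
The first condition in (2.3), and the second summed over the copies of $v$, give
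$$
\ell(f)\ge-2\nu^2\ \text{ for every column }f,\qquad t_v\,\ell(v)\le\nu. \tag{5.5}
$$

Let $\bar w=\sum_js_jw_j$. For $v=g_l$, (5.4) gives
$$
r_v=1-(t_v-1)-\delta\bar w_v+O(\delta^2),\qquad \ell(v)=(t_v-1)+2\delta\bar w_v+O(\delta^2).
$$
By (5.5), $\ell(v)=O(\nu)$. Hence $r_v=1+\delta\bar w_v+O(\delta^2)$, and
$$
w_j^{\mathsf T}r=\delta(s_{j-1}+2s_j+s_{j+1})+O(\delta^2).
$$
Also $e_j^{\mathsf T}S^{-1}w_j=-2\delta s_j+O(\delta^2)$. Substituting (5.2), we obtain
$$
\begin{aligned}
d_j^{\mathsf T}S^{-1}d_j&=e_j^{\mathsf T}S^{-1}e_j+\delta^2(2-4s_j)+O(\delta^3),\\
d_j^{\mathsf T}r&=e_j^{\mathsf T}r+\delta^2(\theta_j+s_{j-1}+2s_j+s_{j+1})+O(\delta^3).
\end{aligned}
$$
Since $e_j^{\mathsf T}r=1+O(\delta)$, it follows that
$$
\ell(d_j)-\ell(e_j)=\delta^2\big(2-2\theta_j-2s_{j-1}-8s_j-2s_{j+1}\big)+O(\delta^3).
$$

Suppose the bracket is at most $-1/2$. Then (5.5) gives first $\ell(e_j)\ge\delta^2/3$ and then $t_{e_j}\le3\delta$. Hence $s_j\ge3/4$. The bracket is at most $-1$ for $j=1$, and at most $-1/2$ whenever $s_{j-1}\ge3/4$. The lemma follows by induction. ∎

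**Theorem 5.2.** *There is $\delta>0$, depending only on $\bar p$, with the following property. Let $x$ satisfy $Fx=\mathbf 1$, and let $y=Fx+\zeta$, where $\zeta\sim\mathcal N(0,bI)$ and $b\le\nu^2/(4\log m)$. With probability at least $1-2/m$, no iterate with*
$$
k<(1+\delta^2/64)^{n-1}
$$
*is a $\nu^2$-KKT point, in each of the following cases:*

*(i) any of the algorithms above, started at $\gamma^{(0)}=\nu\mathbf 1$;*

*(ii) any power rule with $p\le1$, including MK and CB, started at $\gamma^{(0)}=t\mathbf 1$ with any $t\ge\nu$.*

The starting point in (i) gives $S=I+O(\nu)$, which matches the magnitude of the data. The signal $x$ can be chosen with a fraction less than $\nu$ of nonzero entries.

*Proof.* By a union bound, (5.3) fails with probability at most $2m\,e^{-\nu^2/(2b)}\le2/m$. Assume it holds.

(i) We first control the totals $\bar t_v$. If they all lie in $[1/2,2]$, then (5.4) and a Neumann series give $S^{-1}=\operatorname{diag}(1/\bar t)+O(\delta)$. For every column counted in $\bar t_v$, both $z_i$ and $u_i$ equal $1/\bar t_v+O(\delta)$. Hence
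$$
|\log\rho_i+\log\bar t_v|\le C_0\delta
$$
for an absolute constant $C_0\ge1$. Put $C_1=2C_0/(2-\bar p)$. If $|\log\bar t_v|\le C_1\delta$ for all $v$, then for $p\in[0,\bar p]$,
$$
|\log(\bar t_v\rho_i^{\,p})|\le|1-p|\,C_1\delta+p\,C_0\delta\le C_1\delta. \tag{5.6}
$$
By (5.1), the new value of $\bar t_v$ is a convex combination of numbers $\bar t_v\rho_i^{\,p}$. Initially $\bar t_v\in\{1,1+\nu\}$, so $|\log\bar t_v|\le C_1\delta$ at every iteration. In particular, Lemma 3.2(ii) applies with $U=2$.

Next let $I_q$ index the columns $d_q,\dots,d_n$, and take $\bar\gamma=\nu$. Let $k<K_q$ and $v\in V_q:=\{e_j,g_j:j\ge q\}$. Every $d_j$ meeting row $v$ has $s_j\le\nu$, so $v^{\mathsf T}S=t_vv^{\mathsf T}+O(\nu)$. Multiplying by $S^{-1}$ gives
$$
v^{\mathsf T}S^{-1}=v^{\mathsf T}/t_v+O(\nu).
$$
The copies of $v$ therefore satisfy $\log\rho_i+\log t_v=O(\nu)$. Since $t_v$ starts at $1$, the argument of (5.6), with $\nu$ in place of $\delta$, gives $t_v=1+O(\nu)$ for all $k<K_q$.

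For $j>q$, the column $d_j$ is supported on $V_q$. Hence, for $k<K_q$,
$$
\ell(d_j)=\|d_j\|^2-(d_j^{\mathsf T}\mathbf 1)^2+O(\nu)=\delta^2+O(\delta^3)\ge\delta^2/2 .
$$
Proposition 3.3 applies with $a=\delta^2/4$ and $A=16$. It gives $s_n\le\nu$ in the stated range of $k$, and Lemma 5.1 completes this case.

(ii) Put $\sigma_0=t/\nu$ and $\sigma_{k+1}=\sigma_k^{1-p}$, so that $\sigma_k\ge1$. Dividing $\gamma$ and $b$ by $\sigma_k$ multiplies each $\rho_i$ by $\sigma_k$. Thus $\gamma^{(k)}/\sigma_k$ starts at $\nu\mathbf 1$ and obeys the same power rule, with noise variance $b/\sigma_k\le\nu$ at step $k$. The estimates in (i) use only this bound on the noise variance, so they hold for the normalized sequence.

Suppose $\gamma^{(k)}$ is a $\nu^2$-KKT point with $k$ in the stated range. For a copy of $v=g_0$ we have $t_vz_i=1+O(\delta)$ and $\rho_i=(1+O(\delta))/\sigma_k$. Summing (2.3) over the copies gives $t_vz_i(1-\rho_i)\le\nu$, which forces $\sigma_k=1+O(\delta)$. Lemma 5.1 then gives $s_n\ge3/4$. This contradicts $s_n\le\sigma_k\nu$. ∎

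## 6. The Complexity of Computing a KKT Point

Proposition 2.1 gives polynomial dependence on $1/\varepsilon$. We now ask whether any algorithm achieves polynomial dependence on $\log(1/\varepsilon)$. Let **SBL-KKT** be the problem of finding a rational $\varepsilon$-KKT point, given rational $F$, $y$, $b$ and $\varepsilon>0$ in binary.

We use two known results. First, $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ [7]. Second, the following problem is CLS-complete [8]. Given a rational quadratic polynomial $Q$ and $\varepsilon_0>0$ in binary, find $x\in[0,1]^n$ such that
$$
x_i>0\Rightarrow\partial_iQ(x)\le\varepsilon_0,\qquad x_i<1\Rightarrow\partial_iQ(x)\ge-\varepsilon_0. \tag{6.1}
$$

We represent each variable $x_i$ by four columns. Their Gram matrix is well conditioned, while the corresponding Hessian of $L$ is singular because $3^2+4^2=5^2$. Let $J$ be the $4\times4$ matrix of ones, and set
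$$
D_0=\begin{pmatrix}0&3&4&5\\3&0&5&4\\4&5&0&3\\5&4&3&0\end{pmatrix},\qquad G_0=J-\frac{D_0}{50},\qquad H_0=2G_0-G_0\odot G_0=J-\frac{D_0\odot D_0}{2500}.
$$

**Lemma 6.1.** *(i) The matrix $G_0$ is positive definite with condition number 94. The matrix $H_0$ is positive semidefinite, its entries are at least $0.99$, and its kernel is spanned by $(1,-1,-1,1)$.*

*(ii) For the instance with $G=G_0$ and $c=\mathbf 1$, every $\gamma\in\mathbb R_+^4$ satisfies $\gamma^{\mathsf T}\nabla L(\gamma)\ge\frac16\min\{\|\gamma\|_1,1\}^2$.*

*Proof.* (i) Both matrices have the eigenvectors $(1,1,1,1)$, $(1,1,-1,-1)$, $(1,-1,1,-1)$ and $(1,-1,-1,1)$. The eigenvalues of $G_0$ are $3.76$, $0.12$, $0.08$, $0.04$. Those of $H_0$ are $3.98$, $32/2500$, $18/2500$, $0$.

(ii) Put $T=\|\gamma\|_1>0$, $w=1/(1+T)$, $g=\Gamma^{1/2}\mathbf 1$ and $B=\Gamma^{1/2}G_0\Gamma^{1/2}$. By (2.1) and (2.2),
$$
\gamma^{\mathsf T}\nabla L=\operatorname{tr}\big(B(I+B)^{-1}\big)-\|(I+B)^{-1}g\|^2 .
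$$
Since $\operatorname{tr}B=T$, the spectrum of $B$ lies in $[0,T]$ and the first term is at least $Tw$.

Suppose $T\le1$. By convexity, $(1+s)^{-2}\le1-(1-w^2)s/T$ on $[0,T]$. Also $g^{\mathsf T}Bg\ge0.9T^2$, because the entries of $G_0$ are at least $0.9$. The second term is thus at most $T(0.1+0.9w^2)$, and
$$
\gamma^{\mathsf T}\nabla L\ge T(1-w)(0.9w-0.1)\ge T^2/6 .
$$

Suppose $T\ge1$, and put $X=\Gamma^{1/2}G_0^{1/2}$. Then $g=XG_0^{-1/2}\mathbf 1$ and $\|(I+XX^{\mathsf T})^{-1}X\|\le1/2$. The second term is at most $\mathbf 1^{\mathsf T}G_0^{-1}\mathbf 1/4<1/3$, while the first is at least $1/2$. ∎

**Theorem 6.2.** *SBL-KKT is CLS-complete. It remains so when $b=1$ and $F$ is square with condition number at most 10.*

*Proof.* We first prove hardness. After scaling, assume that $\varepsilon_0$ and the coefficients of $Q$ are at most 1 in absolute value. We write $O^*(\cdot)$ for bounds up to a factor polynomial in $n$. Take $\delta=(\varepsilon_0/(2n))^{3M}$ for a sufficiently large absolute integer $M$.

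*Construction.* Let $\bar G$ and $\bar H$ be block diagonal, with $n$ copies of $G_0$ and $H_0$ respectively. Let $\xi^*\in\mathbb R^{4n}$ have every block equal to $(0,1,2,1)$. Writing $\xi_{i1},\dots,\xi_{i4}$ for block $i$, define
$$
\Pi(\xi)=\tfrac12(\xi-\xi^*)^{\mathsf T}\bar H(\xi-\xi^*)+\delta\,Q(\xi_{11},\dots,\xi_{n1}).
$$
Then $\nabla\Pi(\xi)=H\xi+\lambda$, with $H=\bar H+O^*(\delta)$ and $\lambda=O^*(1)$. For $1\le j,l\le4n$, set
$$
a_l=H_{ll}^{1/4},\qquad \hat G_{jl}=a_ja_l-\sqrt{a_j^2a_l^2-H_{jl}},\qquad \hat c_l=\sqrt{a_l^2-\delta^2\lambda_l}.
$$
These satisfy $\hat G_{ll}=a_l^2$ and $2a_ja_l\hat G_{jl}-\hat G_{jl}^2=H_{jl}$. For $j\ne l$, the radicand in $\hat G_{jl}$ is at least $(3/50)^2$ when $\delta=0$. Hence $\hat G=\bar G+O^*(\delta)$ and $\hat c=\mathbf 1+O^*(\delta)$.

Let $F$ and $y$ be rational approximations of $\hat G^{1/2}$ and $\hat G^{-1/2}\hat c$ with entrywise error at most $\delta^4$. They are computable in polynomial time. Take $b=1$ and $\varepsilon=\delta^6$. The condition number of $F$ is $\sqrt{94}+O^*(\delta)<10$.

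By (2.1), $\nabla L(0)=\delta^2\lambda+O^*(\delta^4)$ and $\nabla^2L(0)=H+O^*(\delta^2)$. The third derivatives of $L$ are polynomials in $Z$ and $u$, so by (2.2) they are $O^*(1)$ on the orthant. With $T=\|\gamma\|_1$, we obtain
$$
\nabla L(\gamma)=\delta^2\lambda+H\gamma+O^*\big((\delta^2+T)^2\big). \tag{6.2}
$$

*Location of the solutions.* Let $\gamma$ be any $\varepsilon$-KKT point. Then $\gamma^{\mathsf T}\nabla L\le4n\varepsilon$. With $K=G^{-1}$, (2.2) gives
$$
\gamma^{\mathsf T}\nabla L=4n-\operatorname{tr}(KZ)-c^{\mathsf T}K(Z-ZKZ)Kc .
$$
We have $\|Z\|\le4$ for all $\gamma$. By the resolvent identity, replacing $(G,c)$ by $(\bar G,\mathbf 1)$ changes this expression by $O^*(\delta)$, uniformly in $\gamma$. Lemma 6.1(ii), applied to each block, now gives $T=O^*(\delta^{1/2})$.

Next, $\gamma^{\mathsf T}H\gamma\ge T^2/(2n)$, because the entries of $H_0$ are at least $0.99$. Multiplying (6.2) by $\gamma^{\mathsf T}$ gives
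$$
T^2/(2n)\le4n\varepsilon+O^*(\delta^2T+T^3).
$$
The cubic term can be absorbed on the left, so $T=O^*(\delta^2)$.

*Decoding.* Put $\xi=\gamma/\delta^2=O^*(1)$ and $\pi=\nabla\Pi(\xi)$. By (2.3) and (6.2),
$$
\pi_l\ge-O^*(\delta^2),\qquad \xi_l\pi_l\le O^*(\delta^2). \tag{6.3}
$$
Since $\xi^*\ge0$, we get $(\xi-\xi^*)^{\mathsf T}\pi\le O^*(\delta^2)$. Hence $(\xi-\xi^*)^{\mathsf T}\bar H(\xi-\xi^*)=O^*(\delta)$. With $x_i=\xi_{i1}$, Lemma 6.1(i) shows that block $i$ of $\xi$ equals
$$
(x_i,\ 1-x_i,\ 2-x_i,\ 1+x_i)+O^*(\delta^{1/2}).
$$
In particular, $0\le x_i\le1+O^*(\delta^{1/2})$.

By (6.3), $\pi_l=O^*(\delta^{5/3})$ whenever $\xi_l\ge\delta^{1/3}/2$. This applies to the last two entries of every block. Multiplying block $i$ of $\pi$ by the kernel vector of $H_0$ therefore gives
$$
\delta\,\partial_iQ(x)=\pi_{i1}-\pi_{i2}+O^*(\delta^{5/3}).
$$
If $x_i\ge\delta^{1/3}$, then $\pi_{i1}=O^*(\delta^{5/3})$, and (6.3) gives $\partial_iQ(x)\le O^*(\delta^{2/3})$. If $x_i\le1-\delta^{1/3}$, then $\pi_{i2}=O^*(\delta^{5/3})$, and $\partial_iQ(x)\ge-O^*(\delta^{2/3})$.

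Round the entries of $x$ below $\delta^{1/3}$ to $0$, and those above $1-\delta^{1/3}$ to $1$. This changes $\nabla Q$ by $O^*(\delta^{1/3})$, so the rounded point satisfies (6.1). Hardness follows.

*Membership.* Now consider a general instance with $n$ columns. The vector $\mu$ consists of the first $n$ entries of a weighted minimum norm solution of $[F,\ I]\hat x=y$. By the Cauchy–Binet formula, such a solution is a convex combination of the basic solutions of this system (see [3]). Thus $\|\mu\|_\infty\le\chi$ for all $\gamma$, where $\chi$ has polynomial bit length by Cramer's rule.

Choose $R>\max\{b,\ (n+1)\chi^2\max_i\|f_i\|^2\}$, and consider the box $0\le\gamma_i\le R/\|f_i\|^2$. On this box $S\preceq(n+1)RI$. On its $i$th upper face,
$$
\gamma_i\partial_iL=\gamma_iz_i-\frac{\mu_i^2}{\gamma_i}\ge\frac1{n+1}-\frac{\chi^2\|f_i\|^2}{R}>0 .
$$
It follows that a point satisfies (2.3) if it satisfies the analogue of (6.1) for $L$ on the box, with tolerance $\varepsilon\min_i\|f_i\|^2/((n+1)R)$.

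Such a point is obtained by applying the projected gradient map to a sufficiently accurate approximate fixed point of that map. On the box, $L$ and $\nabla L$ can be evaluated to any precision in polynomial time, and their Lipschitz constants have polynomial bit length. Finding an approximate fixed point is therefore in PPAD [6]. Away from approximate fixed points, a short projected gradient step, rounded to a fine grid, lowers $L$ by at least $2^{-\mathrm{poly}}$. The problem is therefore also in PLS, and hence in CLS. ∎

## 7. Conclusion

We have shown that no change of variable in the AML framework gives a polynomial algorithm, even at fixed accuracy and with a unique nondegenerate KKT point. The same holds for EM and AMQ. The cause is common to all of them: a hyperparameter that has been shrinking for a long time recovers only in proportional time. Local convergence rates do not detect this effect.

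At fixed accuracy there is a simple remedy. One can follow each iteration of a descent scheme, such as EM or CB, by one coordinate step of Proposition 2.1, and the bound of that proposition then applies. At high accuracy, Theorem 6.2 rules out a remedy unless CLS is tractable.

All of our bounds are worst-case over dictionaries. The construction in Section 5 uses repeated columns, and the reduction in Section 6 uses exponentially small hyperparameters. It remains open whether exponential delays occur for random dictionaries, and whether CLS-hardness survives random perturbation of the observation.
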